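# On the length of the Halting sequence needed to compute a sufficient statistic with a total program

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal sufficient statistic of complexity $k$ carries the same information as about $2^k$ initial bits of the Halting sequence, but the programs that witness this equivalence are partial. It is shown that they cannot be made total, and the cost of totality is determined within a constant factor. Consider $n$-bit strings of complexity $m\le n/3$ with a minimal sufficient set of complexity $k$. Minimality is assumed to hold with a constant margin, and $n,k,m$ are given to all programs. A total program of constant length computes the set from $O(2^m n/k)$ initial bits of the Halting sequence. For a constant fraction of these strings, total programs of length at most $k$ need $\Omega(2^m n/k)$ bits to compute any typical model at all. If they also receive the string, a shorter segment only yields typical models that are as complex as the string itself. For evaluation in polynomial time and $k\ge\log n$, the optimal length is $\Theta(2^m n/\log n)$.

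KEYWORDS: sufficient statistic – typical model – Halting sequence – total program – oracle use – write-once memory

## 1 Introduction

A finite set $S\ni x$ is an algorithmic sufficient statistic of $x$ if a shortest program for $S$, followed by the index of $x$ in $S$, is a nearly shortest description of $x$ [5]. The simplest such set is meant to hold the structure of $x$, and the index is regarded as noise. This structure turns out to be Halting information. Within logarithmic terms, a minimal sufficient statistic of complexity $k$ is equivalent to the number of halting programs of length at most $k$ [5, 11]; see also [1].

Bauwens [3] studied this correspondence with constant precision. He states that minimal weak sufficient statistics and minimal typical models are equivalent to the first $2^k$ bits of the Halting sequence, where $k$ is a Busy Beaver depth of $x$. He also shows that a minimal sufficient statistic can contain more, because $k$ itself can be hard to compute.

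The programs in these equivalences are partial. They wait for computations that their input promises to halt, and one wrong bit can make them run forever. Vereshchagin [9] proposed to use total programs in algorithmic statistics, and constructed *strange* strings, from which no short total program computes a minimal sufficient statistic. Milovanov [7] showed that the models of [5] can be out of reach of such programs even for strings that are not strange. Total and partial reductions have also been separated for two natural finite encodings of Halting information [10], and for Chaitin's number [4].

Here the total program is given the Halting sequence itself. Since this sequence is truth-table complete, a long enough segment will do, and the question is how long it must be. Let $x$ have length $n$ and complexity $m\le n/3$, and let its minimal statistic, in the sense of Definition 2.2, have complexity $k$. These numbers are available to all programs. The worst-case answers are as follows.

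| Program | Initial bits needed | Proved in |
|---|---|---|
| partial (essentially known) | $\Theta(2^k)$ | Proposition 3.2 |
| total | $\Theta(2^m n/k)$ | Proposition 6.1 |
| total, $9n2^b$ queries per element, $1\le b\le k$ | $\Theta(2^m n/b)$ | Proposition 6.1 |
| polynomial time per element, $k\ge\log n$ | $\Theta(2^m n/\log n)$ | Corollary 6.2 |

The amount of noise, which plays no role in the partial equivalence, thus enters the exponent. The lower bounds for total programs apply to every typical model, minimal or not, so they cover all three notions of [3]. Proposition 5.1 also allows the program to see $x$. It gives strings that stay strange with a segment that can be exponentially longer than the one equivalent to their statistic. Corollary 6.3 removes the given parameters at the cost of logarithmic terms. Proposition 7.1 treats the opposite direction, from the statistic to the Halting sequence.

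The Halting sequence is viewed as a write-once memory. The code used for the upper bounds, and the idea of counting the states that one write can reach, are due to Rivest and Shamir [8]. The lower bound combines such a count with a construction in phases of the kind used in [9, 11].

## 2 Definitions and notation

Standard facts on Kolmogorov complexity are taken from [6]. Strings are identified with the numbers $0,1,2,\dots$ in length-lexicographic order, and $l(x)$ is the length of $x$. The first $N$ bits of a sequence $E$ are denoted by $E[N]$. Logarithms are binary, and $\le^+$ means $\le$ up to an additive constant.

Every program receives an implicit input $w$. A *parameter* is an integer computed from $w$ by a fixed algorithm. Throughout, $n,k,j,b,d$ are parameters and
$$m=k+j.$$
Constants may depend on these algorithms, but not on $w$. The choice $w=n$ gives the length conditional setting of [3]. Letting $w$ be the tuple of all parameters gives statements that are uniform in their values.

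Let $\Phi$ be an oracle interpreter whose halting programs form a prefix-free set for each oracle and input. It is assumed to be universal: for each such interpreter $\Psi$ there is a string $\pi$ such that $\Phi$ on $\pi p$ has the same halting behaviour, queries and output as $\Psi$ on $p$. If no oracle is mentioned, it is the zero sequence.

A *description* is a program that halts with no input except $w$. Prefix-free and plain complexity given $w$ are denoted by $K$ and $C$. The *Halting sequence* $H$ has a one at position $v$ iff $v$ is a description.

**Definition 2.1.** A *model* is the table of a function $F$ from a prefix-free subset of $\{0,1\}^{\le n}$ to $\{0,1\}^n$. Let $l_F(x)=\min\{l(u):F(u)=x\}$, with $\min\emptyset=\infty$.

- $F$ is *$c$-sufficient* for $x$ if $K(F)+l_F(x)\le K(x)+c$.
- $F$ is *$c$-typical* for $x$ if $l_F(x)\le K(x|F)+c$.

Sets used as models are nonempty subsets of $\{0,1\}^n$. Such a set $S$ is identified with the model that maps the $i$-th string of length $\lceil\log|S|\rceil$ to its $i$-th element. Tables of rational semimeasures are converted to models by Shannon–Fano coding, discarding code words longer than $n$. This conversion is total.

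The defining conditions in [3] for a sufficient statistic, a weak sufficient statistic and a typical model each imply $O(1)$-typicality. This follows respectively from
$$K(x)\le^+K(F)+K(x|F),\qquad K(x|C(F))\le^+C(F)+K(x|F),\qquad K(x|F^*)\le^+K(x|F),$$
where $F^*$ is a shortest program for $F$.

**Definition 2.2.** A set $S\ni x$ is a *$c$-minimal statistic of type $(k,j)$* for $x$ if
$$|S|\le2^j,\qquad K(S)\le k+c,\qquad K(x)\ge m-c,$$
and every set $T\ni x$ with $K(T)<k-c$ satisfies $K(T)+\log|T|>m+2c$.

The displayed conditions express sufficiency. The last condition expresses minimality with a margin, in the manner of [9].

**Definition 2.3.** A program $p$ is *$(N,q)$-total* if for all $h\in\{0,1\}^N$, $y\in\{0,1\}^n$ and $u\in\{0,1\}^{\le n}$, the computation $\Phi^h(p|y,u)$ halts after reading at most $q$ oracle positions, all below $N$. The value $q=\infty$ is allowed. Put
$$F^h_{p,y}(u)=\Phi^h(p|y,u),$$
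where an output outside $\{0,1\}^n$ means "undefined". If $F^h_{p,y}$ is a model, then $p$ *computes it from $h$ with side input $y$*. If no side input is mentioned, $y=0^n$.

For parameters $N$ and $q$, the $(N,q)$-total programs form a prefix-free set. This set is enumerable from $w$, since only finitely many computations are involved.

A program is simply called *total* if it halts on all inputs. For a parameter $N$, total programs that map $N$-bit strings to models and $(N,\infty)$-total programs can be converted into each other with $O(1)$ extra bits.

The following standard estimate holds for all real $0<\rho\le Q$:
$$\sum_{i\le\rho}\binom Qi\le(eQ/\rho)^\rho. \tag{1}$$

## 3 Minimal statistics and partial programs

This section recalls why the equivalence holds for partial programs. The argument is the division into blocks of [5, 11]. It has constant precision here because $k$ and $j$ are parameters.

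Let $v_0,\dots,v_{\tau-1}$ be the descriptions of length at most $k+c$, in order of enumeration. Kraft's inequality gives $\tau\le2^{k+c}$.

**Lemma 3.1.** *There is a constant $c_0$ such that the following holds for $c\ge c_0$. If $v_i$ describes a $c$-minimal statistic of type $(k,j)$ for some $x$, then $i>\tau-2^{3c}$.*

*Proof.* Divide the enumeration into consecutive blocks of $2^{3c}$ descriptions. If $i\le\tau-2^{3c}$, the block of $v_i$ is complete. Let $T$ be the union of the sets of size at most $2^j$ described in this block. Then $x\in T$ and $\log|T|\le j+3c$. The number of the block can be written with $k-2c$ bits, so
$$K(T)\le k-2c+2\log c+O(1),$$
with a constant independent of $c$. For large $c$ this gives $K(T)<k-c$ and $K(T)+\log|T|\le m+2c$, contrary to Definition 2.2. ∎

From now on $c\ge c_0$ is a constant, and constants in statements that mention $c$ may depend on it.

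**Proposition 3.2.** *Let $S$ be a $c$-minimal statistic of type $(k,j)$, and let $h=H[2^{k+c+1}-1]$. Then $K(S|h)=O(1)$ and $K(h|S)=O(1)$. Conversely, if $N\ge1$ is a parameter and $K(S|H[N])=O(1)$, then $N=\Omega(2^k)$.*

*Proof.* The string $h$ and the list $v_0,\dots,v_{\tau-1}$ compute each other. Let $v_i$ be the first description of $S$ in the list. By Lemma 3.1, $\tau-i$ is bounded. Given this number, the list determines $S$, and $S$ determines $\tau$ and hence the list.

For the last claim, Definition 2.2 with $T=S$ gives $K(S)\ge k-c$. The string $H[N]$ can be computed from its number of ones, so $K(S)\le^+\log N$. ∎

## 4 The Halting sequence as a write-once memory

**Proposition 4.1.** *Let $1\le b\le k$ and $\max\{m,c\}\le n$. Let $S$ be a $c$-minimal statistic of type $(k,j)$.*

1. *An $(N,9n2^b)$-total program of length $O(1)$ computes $S$ from $H[N]$, where $N=O(2^mn/b)$. Given the parameters, its algorithm takes time polynomial in $n$ and $2^b$ for each argument.*
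2. *If $1\le d\le n-j$, an $(N,\infty)$-total program of length $O(1)$ computes a superset of $S$ of size at most $2^{n-d}$ from $H[N]$, where $N=O(2^k+d2^m/k)$.*

The successive candidates for $S$ will be written into the Halting sequence. The next lemma does this with the linear code of [8].

**Lemma 4.2.** *Let $1\le b\le g$ and $B\ge1$ be parameters. Suppose that a fixed algorithm with input $w$ emits at least one and at most $2^g$ strings of $B$ bits. There is an oracle algorithm that, with oracle $H$, returns any $s$ requested bits of the last emitted string. With every oracle it halts after at most $g+s2^{b+2}$ queries, all at positions below $O(2^g\lceil B/b\rceil)$. Given the parameters, its time is polynomial in $g$, $s$, $2^b$ and $\log B$.*

*Proof.* Consider cells that can be marked but never cleared. A *register* consists of $2^{b+2}$ cells with addresses in $\{0,1\}^{b+2}$. Its value is the bitwise sum modulo 2 of the addresses of its marked cells.

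To add $\delta\ne0$ to the value, mark two unmarked cells with addresses $z$ and $z\oplus\delta$. There are $2^{b+1}$ disjoint pairs of this form. Before each of the first $2^b$ updates, fewer than $2^{b+1}$ cells are marked, so an unmarked pair exists. A register can therefore hold $2^b$ successive values of $b$ bits, each padded with two zeros.

A *page* consists of $\lceil B/b\rceil$ registers. Take $2^{g-b}$ pages and a counter of $2^g$ further cells. When string number $i=0,1,\dots$ is emitted, mark cell $i$ of the counter and write the string on page $\lfloor i/2^b\rfloor$.

There are at most $5\cdot2^g\lceil B/b\rceil$ cells. Number them by strings of one length, chosen as small as possible. The interpreter that halts on $v$ iff cell $v$ is eventually marked is prefix-free. Hence, for a fixed string $\pi$, cell $v$ is eventually marked iff $H_{\pi v}=1$. All these positions are below $O(2^g\lceil B/b\rceil)$.

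The reading algorithm finds the last marked counter cell by a binary search with $g$ queries. It then reads the registers of the corresponding page that hold the requested bits. The bounds on queries and time hold whatever the oracle answers. ∎

*Proof of Proposition 4.1.* Let $v_i$ describe $S$, and let $i_0=i\bmod 2^{3c}$. Consider the algorithm that inspects the descriptions whose index is congruent to $i_0$ modulo $2^{3c}$. Whenever one of them describes a set of size at most $2^j$, it emits a code for that set. By Lemma 3.1, the last code belongs to $S$. There are only $2^{3c}$ possible algorithms, so Lemma 4.2 applies with $g=k+c$ and uniform constants.

For item 1, the code of a set $T$ consists of $|T|-1$ written in $n$ bits, followed by the elements of $T$ in order, padded to $B=n(2^j+1)$ bits. To evaluate the model, the program locates the current page and reads the size. If the size is at most $2^j$ and the argument is a valid index, it reads that element. Otherwise it answers "undefined". This takes at most $k+c+2n2^{b+2}\le9n2^b$ queries. Since $b\le n$, the positions are below $O(2^mn/b)$.

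For item 2, only the set of $(j+d)$-bit prefixes of the elements is encoded. By (1) there are at most $(e2^d)^{2^j}$ such sets, so $B=(d+2)2^j$ bits suffice. Apply the lemma with $b=k$. The program reads the whole code and uses the set of all $n$-bit extensions of the prefixes. On an invalid code it answers "undefined". ∎

## 5 A shorter segment can be useless for total programs

The lower bound holds for every enumerable oracle.

**Proposition 5.1.** *Let $E$ be a binary sequence whose ones are enumerated by a fixed algorithm with input $w$. Let $1\le b\le k$, $j\ge0$, $m\le n-3$ and $10\le d\le n$. Put*
$$r=\Big\lfloor\frac{d2^j}{128b}\Big\rfloor,\qquad N=(r+1)2^k\ \ge\ \max\Big\{2^k,\frac{d2^m}{128b}\Big\}.$$
*Let $q=d2^b$ if $b<k$, and $q=\infty$ if $b=k$. There is a set $A\subseteq\{0,1\}^n$ with $|A|=2^j$ and $K(A)\le^+k$, such that at least a quarter of the strings $x\in A$ have the following properties.*

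1. *$m\le K(x)\le^+m$, and every model with $K(F)<k$ satisfies $K(F)+l_F(x)>n-3$.*
2. *If an $(N,q)$-total program $p$ with $l(p)\le k$ computes a model $F$ from $E[N]$, then*
$$l(p)+l_F(x)>n-d.$$
3. *If such a program computes a model $F$ from $E[N]$ with any side input, then*
$$K(F)+l_F(x)>n-d\qquad\text{or}\qquad K(F)>m-\log(n/d)-6.$$

The side input may be $x$ itself. This is why item 3 has a second alternative: a total program can always return $\{x\}$. The bound on $l(p)$ is optimal within a constant, since a slightly longer program can contain a description of $A$.

The idea is to choose $A$ so that no oracle within Hamming distance $r$ of the current approximation to $E[N]$ helps to compress half of $A$. The choice is renewed after $r+1$ changes of the oracle. This happens at most $2^k$ times, which bounds the complexity of the last choice.

Two further points need care. To use the bound on queries, one counts runs of the programs instead of oracles. Also, there are too many side inputs to treat all of them at once. However, only side inputs that lead to simple models matter, and few simple models appear between two renewals. The next lemma prepares for every short list of them.

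Put
$$t=\lceil2^j/2\rceil,\qquad D=dt,\qquad L=\lfloor D/(12n)\rfloor.$$
Let $\mathcal P$ be a set of $(N,q)$-total programs of length at most $k$. A *list* is a set $\Lambda$ of at most $L$ triples $(p,y,s)$, with $p\in\mathcal P$, $y\in\{0,1\}^n$ and integer $0\le s<n$, such that
$$\sum_{(p,y,s)\in\Lambda}2^{-s}\le1.$$
A *call* for $\Lambda$ is a triple $(p,y,u)$ that satisfies one of these conditions:

- $p\in\mathcal P$, $y=0^n$ and $l(p)+l(u)\le n-d$;
- $(p,y,s)\in\Lambda$ and $s+l(u)\le n-d$, for some $s$.

Let $U(\Lambda,h')$ be the set of outputs $\Phi^{h'}(p|y,u)$ of all calls for $\Lambda$.

**Lemma 5.2.** *Let $h\in\{0,1\}^N$, and let $V\subseteq\{0,1\}^n$ have at least $3\cdot2^{n-2}$ elements. There is an $A\subseteq V$ of size $2^j$ such that*
$$|A\cap U(\Lambda,h')|<t$$
*for all lists $\Lambda$ and all $h'$ within Hamming distance $r$ of $h$. Such an $A$ can be computed from $w,h,\mathcal P,V$.*

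*Proof.* Call a sequence of $t$ strings *bad* if all its terms lie in a single set $U(\Lambda,h')$, with $\Lambda$ and $h'$ as in the statement. The bad sequences are counted in three steps.

First, there are at most $n2^{2n}$ triples $(p,y,s)$. The number of lists is therefore at most
$$(n2^{2n}+1)^L\le2^{3nL}\le2^{D/4}.$$

Second, since $\mathcal P$ is prefix-free, the number of calls for a list is at most
$$\sum_{p\in\mathcal P}2^{n-d-l(p)+1}+\sum_{(p,y,s)\in\Lambda}2^{n-d-s+1}\le2^{n-d+2}.$$

Third, fix a sequence of $t$ calls and run them one after another with oracle $h'$. Put $\rho=D/(64b)$ and $Q=D2^b$, and note that $r\le\rho$. The whole run reads at most $Q$ distinct positions. For $b<k$ this holds because $tq=Q$. For $b=k$ it holds because $N\le(\rho+1)2^k\le Q$.

Number these positions in the order in which they are first read. Let $I\subseteq\{1,\dots,Q\}$ contain the numbers of those at which $h'$ differs from $h$. The run is determined by the calls, $h$ and $I$, and $|I|\le r\le\rho$. By (1), the number of possible output sequences is at most
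$$(eQ/\rho)^\rho=(64eb2^b)^\rho\le2^{9b\rho}<2^{D/4}.$$

Together, the number of bad sequences is less than
$$2^{D/4}\cdot2^{(n-d+2)t}\cdot2^{D/4}=2^{(n+2-d/2)t}.$$

Now choose a uniformly random sequence of $2^j$ distinct elements of $V$. There are at most $2^{2t}$ ways to select $t$ of its positions. Each resulting subsequence equals a given sequence with probability at most $(|V|-t)^{-t}\le2^{-(n-1)t}$. The probability that some subsequence is bad is thus less than
$$2^{2t}\cdot2^{(n+2-d/2)t}\cdot2^{-(n-1)t}=2^{(5-d/2)t}\le1.$$
Hence a suitable $A$ exists. It can be found by exhaustive search, because all calls halt with all oracles. ∎

*Proof of Proposition 5.1.* Let $\ell=k+\lfloor\log(L+1)\rfloor$. Since $d2^j/(24n)<L+1\le2^j$,
$$m-\log(n/d)-6<\ell\le m. \tag{2}$$
Enumerate in parallel, one item at a time, the descriptions, the $(N,q)$-total programs of length at most $k$, and the ones of $E[N]$.

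At a given moment, call $z\in\{0,1\}^n$ *spent* if a description $v$ has appeared such that either

- $l(v)<m$ and $v$ describes $z$, or
- $v$ describes a model $F$ with $l(v)+l_F(z)\le n-3$.

Fewer than $2^m\le2^{n-3}$ strings are of the first kind. The domain of a model is prefix-free, so $v$ accounts for at most $2^{n-3-l(v)}$ strings of the second kind. By Kraft's inequality there are at most $2^{n-3}$ of those in all. Thus at least $3\cdot2^{n-2}$ strings are unspent at every moment.

The construction runs in phases. At the start of a phase, a set is chosen by Lemma 5.2. Here $V$ is the set of unspent strings, $\mathcal P$ is the set of total programs enumerated so far, and $h$ is the current approximation to $E[N]$. The phase ends as soon as one of the following has appeared during it:

- (a) a description of length less than $k$, or a new $(N,q)$-total program of length at most $k$;
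- (b) more than $r$ ones of $E[N]$;
- (c) more than $L$ descriptions of length at most $\ell$;
- (d) more than $2^j/4$ descriptions of length less than $m$.

The numbers of phases that end for these reasons are at most
$$2\cdot2^k,\qquad \frac N{r+1}=2^k,\qquad \frac{2^\ell}{L+1}\le2^k,\qquad \frac{2^m}{2^j/4}=4\cdot2^k.$$
So there is a last phase, and its number can be written with $k+4$ bits. Let $A$ be the set chosen at its start. The construction is computable from $w$, hence $K(A)\le^+k$, and $K(x)\le^+m$ for all $x\in A$.

In the last phase, $\mathcal P$ contains all $(N,q)$-total programs of length at most $k$, and $h'=E[N]$ is within distance $r$ of $h$. Form a list $\Lambda$ as follows. Consider each description $v$ of length at most $\ell$ that appears during the last phase. If it describes a model of the form $F^{h'}_{p,y}$ with $p\in\mathcal P$, choose one such pair $(p,y)$ and put $(p,y,l(v))$ in $\Lambda$. By (c), (2) and Kraft's inequality, $\Lambda$ is a list. It need not be computable, since Lemma 5.2 covers all lists.

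Remove from $A$ the elements of $U(\Lambda,h')$. There are at most $t-1<2^j/2$ of them. Also remove the strings that receive a description of length less than $m$ during the last phase. By (d) there are at most $2^j/4$ of them. At least a quarter of $A$ remains. Let $x$ be a remaining string.

The string $x$ was unspent at the start of the last phase, and it received no description shorter than $m$ afterwards. Hence $K(x)\ge m$. By (a), all descriptions shorter than $k$ appeared before the last phase. This proves item 1.

If item 2 failed, $x$ would be the output of a call of the first kind. It would then lie in $U(\Lambda,h')$.

For item 3, let $F=F^{h'}_{p,y}$ be a model with $p\in\mathcal P$. By (2), it suffices to refute that both $K(F)\le\ell$ and $K(F)+l_F(x)\le n-d$. Suppose they hold, and let $v$ be a shortest description of $F$. If $v$ appeared before the last phase, then $x$ was spent, because $d\ge3$. Otherwise $\Lambda$ contains a triple $(p',y',K(F))$ with $F^{h'}_{p',y'}=F$, and so $x\in U(\Lambda,h')$. Both cases contradict the choice of $x$. ∎

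## 6 The optimal length of the segment

Let $X$ be the set of $n$-bit strings that have a $c$-minimal statistic of type $(k,j)$.

**Proposition 6.1.** *Let $1\le b\le k$, $j\ge0$ and $m\le n/3$. Let $q=9n2^b$ if $b<k$, and $q=\infty$ if $b=k$. For every sufficiently large constant $c$ and all large $n$, the set $X$ is nonempty and the following hold.*

1. *Every $c$-minimal statistic of type $(k,j)$ is computed from $H[N]$ by an $(N,9n2^b)$-total program of length $O(1)$, where $N=O(2^mn/b)$.*
2. *Let $N=\lfloor2^{m-13}n/b\rfloor$. For at least a fraction $2^{-3c-2}$ of the strings $x\in X$, no $(N,q)$-total program of length at most $k$ computes an $n/7$-typical model for $x$ from $H[N]$. If a side input is allowed, every $n/7$-typical model for $x$ computed in this way has $K(F)>m-9$.*

*Proof.* Item 1 follows from Proposition 4.1.

For item 2, apply Proposition 5.1 with $E=H$, with $d=\lceil n/7\rceil$, and with $b'=\min\{k,b+6\}$ in place of $b$. Since $b'\le7b$, the segment there has length at least $2^mn/(6272b)\ge N$. The query bound there is either infinite or equal to $d2^{b+6}\ge9n2^b$. So that proposition covers all $(N,q)$-total programs of length at most $k$.

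Let $x$ be one of the at least $2^{j-2}$ strings it provides. Choose $c$ so large that $K(A)\le k+c$. By Proposition 5.1(1), $A$ is a $c$-minimal statistic of type $(k,j)$ for $x$ once $n-4>m+2c$. Hence $x\in X$. Lemma 3.1 gives $|X|\le2^{j+3c}$, which yields the stated fraction.

Let $F$ be computed without side input, or with a side input and $K(F)\le m-9$. Note that $\log(n/d)+6<9$. Items 2 and 3 of Proposition 5.1 give $l_F(x)>n-d-m$ in both cases. Since $K(x|F)\le^+m$,
$$l_F(x)-K(x|F)\ge n-d-2m-O(1)\ge\tfrac4{21}n-O(1). \tag{3}$$
For large $n$ this exceeds $n/7$. ∎

The same propositions determine what a shorter segment is worth. Let $m\le n/3$, $10\le d\le n-j$ and $b=k$. By Proposition 4.1(2), $O(2^k+d2^m/k)$ bits of $H$ let a total program shorten the code of any $x\in X$ by $d-O(1)$ bits. By Proposition 5.1(2), a constant fraction of this length does not suffice to save $d$ bits, for suitable $x$ depending on $d$.

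**Corollary 6.2.** *Let $w=n$, and let $k$ and $j\ge0$ be computable in time polynomial in $n$, with $k\ge\log n$ and $m\le n/3$. Fix an integer $a\ge1$ and a sufficiently large $c$. There is an $\varepsilon>0$ such that the following hold for large $n$.*

1. *Every $c$-minimal statistic of type $(k,j)$ is evaluated in polynomial time per argument, by one of finitely many fixed algorithms, from $O(2^mn/\log n)$ initial bits of $H$.*
2. *For some $x\in X$, no program of length at most $k-O(1)$ evaluates an $n/7$-typical model for $x$ in $n^a$ steps per argument from $\varepsilon2^mn/\log n$ initial bits of $H$.*

*Proof.* Take $b=\min\{k,\lceil a\log n\rceil\}=\Theta(\log n)$. Item 1 follows from Proposition 4.1(1).

For item 2, take $N$ and $q$ as in Proposition 6.1(2). Pad the program with $10\dots0$ to a length determined by $k$. Run it on an interpreter that stops the simulation after $n^a$ steps, or at a query outside the first $N$ positions. The fixed length makes this interpreter prefix-free. The result is an $(N,q)$-total program of length at most $k$, so Proposition 6.1(2) applies. ∎

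With logarithmic precision, neither the implicit input nor the margin is needed. Let $K^0$ and $H^0$ be the complexity and the Halting sequence for empty $w$. In the next corollary, programs and typicality also refer to empty $w$.

**Corollary 6.3.**

1. *Let $S\subseteq\{0,1\}^n$ be nonempty, with $\lambda=K^0(S)+\log|S|\le2n$. There is a set $T\supseteq S$ with*
$$K^0(T)\le K^0(S)+O(\log n),\qquad K^0(T)+\log|T|\le\lambda+O(\log n),$$
*which a total program of length $O(\log n)$ computes from $2^\lambda n^{O(1)}$ initial bits of $H^0$.*
2. *Let $n$ be large, $k\ge1$, $j\ge0$ and $m\le n/3$. There are $x\in A\subseteq\{0,1\}^n$ with $|A|=2^j$, $K^0(A)\le k+O(\log n)$ and $K^0(x)\ge m-O(1)$, such that no total program of length at most $k-O(1)$ maps $H^0[\lfloor2^{m-9}\rfloor]$ to an $n/7$-typical model for $x$.*

*Proof.* For item 1, let $k=K^0(S)$ and $j=\lceil\log|S|\rceil$. Enumerate the unconditional descriptions of length at most $k$. Cut the enumeration into pieces whose sizes are the powers of two in the binary expansion of its length, in decreasing order. A description of $S$ lies in a piece of some size $2^s$. This piece is the last complete block when the enumeration is divided into blocks of size $2^s$.

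Let $T$ be the union of the sets of size at most $2^j$ described in this block. Then $K^0(T)\le k-s+O(\log n)$ and $|T|\le2^{j+s}$. With $w=(n,k,j,s)$, emit a code for the corresponding union whenever a block is completed. At most $2^{k-s}$ codes of $O(n2^{j+s})$ bits are emitted. Lemma 4.2 with $g=k-s+1$ and $b=1$ recovers $T$ from $O(n2^{k+j})$ initial bits of $H$. Each query $v$ to $H$ becomes a query to $H^0$ by prefixing $O(\log n)$ bits that specify $w$.

For item 2, take $w=(n,k,j)$ and apply Proposition 5.1 with $E=H^0$, $b=k$ and $d=\lceil n/7\rceil$. Then $N\ge2^mn/(896k)\ge2^{m-9}$. A program that ignores $w$ is simulated with $O(1)$ extra bits, and $K\le^+K^0\le K+O(\log n)$. Hence (3) holds with error $O(\log n)$, and the claim follows. ∎

Thus, in the worst case, a short total program needs the Halting problem for programs as long as the complexity of $x$, even when the statistic is much simpler than $x$.

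## 7 From a statistic to the Halting sequence

In the opposite direction, a total program is limited by the size of the set as well as by its complexity. The diagonal argument below follows Barzdin's construction of an enumerable set whose initial segments cannot be compressed within a given time [2].

**Proposition 7.1.**

1. *Let $k\ge1$, $m\le n/3$ and $x\in X$. There is a set $S'\ni x$ with $|S'|\le2^{j+1}$ and $K(S')\le^+k$, which a total program of length $O(1)$ maps to $H[R]$, where $R=\min\{2^k,\lfloor n/2\rfloor2^j\}$.*
2. *Let $a$ be a constant, and suppose that a total program of length at most $a$ maps a set $S\subseteq\{0,1\}^n$ to $H[R]$, for some number $R$. If $|S|\le2^{j+a}$, then $R=O(n2^j)$. If $K(S)\le k+a$, then $R=O(2^k)$.*

*Proof.* For item 1, let $S$ be a $c$-minimal statistic of type $(k,j)$ for $x$. Let $\beta$ be the first bit of $x$, and $\bar\beta$ its complement. Pad $H[R]$ and cut it into pieces $z_u$ of $n-j-1\ge n/2$ bits, indexed by $u\in\{0,1\}^j$. Put
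$$S'=\{y\in S: y\text{ starts with }\beta\}\cup\{\bar\beta uz_u:u\in\{0,1\}^j\}.$$
By Proposition 3.2, $K(S')\le^+K(S)\le^+k$. A total program that contains $\beta$ reads $H[R]$ from $S'$.

For the first claim of item 2, let $B=n2^{j+a}$. There are at most $2^B$ nonempty subsets of $\{0,1\}^n$ of size at most $2^{j+a}$. Let $\hat z$ denote a self-delimiting code for $z$. Define a prefix-free interpreter $\Psi$ on programs $\hat\sigma\hat pv$ with $l(v)=\lceil\log(B+1)\rceil$ as follows.

It runs $p$ on all these sets. From each output that is long enough, it records the pattern of bits at the positions $\sigma\hat\sigma\hat pv'$, where $v'$ ranges over the strings of length $l(v)$. There are more than $B$ positions, so some pattern is not recorded. It takes the first such pattern, and halts iff this pattern has a one at $v$.

Let $\sigma$ be the prefix with which $\Phi$ simulates $\Psi$, and let $p$ be the given total program. Then $H$ carries an unrecorded pattern at these positions, all of which are below $O(B)$. Hence $R=O(B)$.

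For the second claim, suppose that $R\ge2^{k+i+1}$ with $i\ge1$. From $H[R]$ and $i$ one can compute the first string of complexity greater than $k+i$. So $k+i\le^+k+2\log i$, and $i$ is bounded. ∎

**Corollary 7.2.** *Let $k\ge2\log n$, $j\ge0$ and $m\le n/3$, and let $x$ be one of the strings constructed for Proposition 6.1(2) with $b=k$. For every constant $a$ and all large $n$, there are no $a$-sufficient set $S$ for $x$ and number $R$ such that total programs of length at most $a$ map $S$ to $H[R]$ and $H[R]$ to $S$.*

*Proof.* Suppose that they exist. Proposition 5.1(1) gives $K(S)\ge k$, so $|S|\le2^{j+O(1)}$ by sufficiency. By Proposition 7.1(2), $R=O(n2^j)$. For large $n$ it follows that $R<2^n$ and $R\le N$, with $N$ as in Proposition 6.1(2).

Therefore an $(N,\infty)$-total program of constant length computes $S$ from $H[N]$ with side input $R$. Since $S$ is $O(1)$-typical, $K(S)>m-9$, and so $|S|=O(1)$.

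Proposition 7.1(2), with $0$ in place of $j$, now gives $R=O(n)$. Thus $R$ can be included in the program, whose length becomes $\log n+O(1)\le k$. This program needs no side input, contrary to Proposition 6.1(2). ∎

These results concern the worst case among the strings of a given type. They do not determine the length of the segment needed for each individual string.

## References

[1] L. Antunes, B. Bauwens, A. Souto and A. Teixeira. Sophistication vs logical depth. *Theory of Computing Systems*, 60(2):280–298, 2017.

[2] Ya. M. Barzdin. Complexity of programs to determine whether natural numbers not greater than $n$ belong to a recursively enumerable set. *Soviet Mathematics Doklady*, 9:1251–1254, 1968.

[3] B. Bauwens. On the equivalence between minimal sufficient statistics, minimal typical models and initial segments of the Halting sequence. arXiv:0911.4521, 2009.

[4] C. S. Calude and A. Nies. Chaitin $\Omega$ numbers and strong reducibilities. *Journal of Universal Computer Science*, 3(11):1162–1166, 1997.

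[5] P. Gács, J. Tromp and P. M. B. Vitányi. Algorithmic statistics. *IEEE Transactions on Information Theory*, 47(6):2443–2463, 2001.

[6] M. Li and P. M. B. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Third edition, Springer, 2008.

[7] A. Milovanov. Algorithmic statistics: normal objects and universal models. arXiv:1512.04510, 2015.

[8] R. L. Rivest and A. Shamir. How to reuse a "write-once" memory. *Information and Control*, 55:1–19, 1982.

[9] N. Vereshchagin. Algorithmic minimal sufficient statistics: a new approach. *Theory of Computing Systems*, 58(3):463–481, 2016.

[10] N. Vereshchagin. On information content in certain objects. arXiv:2307.04530, 2023.

[11] N. Vereshchagin and P. M. B. Vitányi. Kolmogorov's structure functions and model selection. *IEEE Transactions on Information Theory*, 50(12):3265–3290, 2004.
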